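\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tend}{\overset{d}{\longrightarrow}}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{popy}{Property}
\title{Adaptive wavelet estimation of the memory parameter of linear processes under arbitrary level shifts, outliers and trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bardet and Bibi proved a central limit theorem for an adaptive wavelet estimator of the memory parameter $d$ of a linear process whose spectral density has an unknown second order exponent $d'$. We extend this theorem to a sample of size $N$ corrupted by $K$ breaks or outliers of arbitrary sizes and by a trend of total variation $V$, all of which may depend on the process. A modified estimator keeps the same asymptotic variance, and the associated test keeps its chi-square limit. Four moments suffice to allow polynomially many breaks. With enough moments, $K$ may come within an arbitrarily slowly growing factor of $N^{d'/(1+2d')}$, and this threshold is sharp: the minimax rate is
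$$N^{-\frac{d'}{1+2d'}}+(K/N)^{\frac{d'}{1+d'}}+(V/N)^{\frac{d'}{d'+3/2-d}}.$$
It is attained without knowing $K$ or $V$. For deterministic contaminations we identify the exact logarithmic gain.
\end{abstract}

\section{Introduction}

A stationary process has memory parameter $d<1/2$ when its spectral density behaves like $c|\lambda|^{-2d}$ at the origin. If the relative error of this approximation is of order $|\lambda|^{d'}$, the minimax rate for estimating $d$ is $N^{-d'/(1+2d')}$ (Giraitis {\it et al.}, 1997). Since $d'$ is unknown, the bandwidth has to be chosen from the data. Giraitis {\it et al.} (2000) did this for the log-periodogram estimator, and Andrews and Sun (2004) for the local polynomial Whittle estimator, in both cases with a logarithmic loss.

For wavelet estimators, Roueff and Taqqu (2009) proved asymptotic normality for linear processes at deterministic scales, and Bardet {\it et al.} (2008) studied a data-driven scale for Gaussian processes. Bardet and Bibi (2010) combined the two features. Their Theorem 1 states that, for symmetric innovations with a finite fourth moment, a generalized least squares regression on $\ell$ data-driven scales is asymptotically normal, with an explicit variance $\sigma_d^2(\ell)$. Its error is $o_P(N^{-d'/(1+2d')}(\log N)^\rho)$ for $\rho>2(1+3d')/((\ell-2)d')$. They point to its insensitivity to a polynomial trend as a main advantage over spectral methods.

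This protection is lost as soon as the trend breaks. A single level shift of height $h$ contributes a term of order $h^2a^2/N$ to the sample wavelet variance at scale $a$. The confusion between long memory and a changing mean is an old difficulty (K\"unsch, 1986; Diebold and Inoue, 2001). Hurvich {\it et al.} (2005) treated smooth trends. The closest results on level shifts are those of Iacone (2010), McCloskey and Perron (2013) and Hou and Perron (2014), who trim or model the lowest periodogram ordinates. Their limit theorems use deterministic bandwidths and an a priori bound on the periodogram of the contamination, such as the one produced by boundedly many shifts of bounded size. Kouamo {\it et al.} (2013) used robust scale estimators of wavelet coefficients, and proved asymptotic normality for uncontaminated Gaussian data. To our knowledge, neither an adaptive limit theorem nor the minimax rate is known for a growing number of arbitrary breaks.

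We improve the theorem of Bardet and Bibi in three respects.
\begin{enumerate}
\item The adaptive central limit theorem and the chi-square test are extended, with unchanged limits, to samples containing polynomially many breaks of any size and a nonparametric trend (Theorem \ref{clt}). The contamination may be chosen after seeing the process. In addition, symmetry is not needed, and $(\log N)^\rho$ is replaced by an arbitrarily slowly divergent factor.
\item For heavier contaminations we give an estimator with an explicit rate, which adapts to the amount of contamination (Theorem \ref{rate}).
\item When the innovations have enough moments, this rate and the thresholds of the central limit theorem are optimal (Theorem \ref{lower}). Restricting to deterministic contaminations gains only a logarithmic factor, which we determine (Theorem \ref{det}).
\end{enumerate}
Under four moments alone, the upper bounds hold for every $d'>0$, but we prove their optimality only for $d'\le1$. All results are asymptotic, and no numerical study is attempted.

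Section \ref{S2} introduces a robust variogram and its central limit theorem. Section \ref{S3} constructs the adaptive estimators and the test. Section \ref{S4} deals with optimality, and Section \ref{S5} contains the proofs.

\section{A central limit theorem for a robust variogram of wavelet coefficients}\label{S2}

Fix an even integer $p\ge4$ and an integer $M\ge1$. Let
$$X_t=\sum_{s\in\Z}\alpha(t-s)\xi_s,\qquad \sum_s\alpha(s)^2<\infty,$$
where the $\xi_s$ are independent and identically distributed, centered, with unit variance. The spectral density is normalized by $\E X_0X_k=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$. For $\beta,L>0$ we write $X\in\HH(\beta,L)$ if $\E\xi_0^p\le L$ and, for some $d\in[-L,1/2)$ and $c\in[1/L,L]$,
$$|\lambda^{2d}f(\lambda)-c|\le L\lambda^\beta,\qquad 0<\lambda\le\pi .$$

\noindent{\bf Assumption A$(d,d')$:} {\it $X\in\HH(d',L)$ for some $L$, and $\lambda^{2d}f(\lambda)=c+c'\lambda^{d'}(1+o(1))$ as $\lambda\downarrow0$, with $c'\ne0$.}

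\medskip
For $p=4$ this is the assumption of Bardet and Bibi without symmetry. We have made explicit two conditions on which their arguments rely: $\lambda^{2d}f$ is bounded, and $c'\neq0$, without which $d'$ is not identified.

Let $\MM_N(K,V)$ be the set of vectors $m=m'+m''\in\R^N$ such that
\begin{itemize}
\item $\{1,\dots,N\}$ splits into at most $K+1$ intervals, on each of which $m'$ is a polynomial of degree less than $M$;
\item $\sum_{t<N}|m''_{t+1}-m''_t|\le V$.
\end{itemize}

\noindent{\bf Assumption C$(K,V)$:} {\it the observations are $Y_t=X_t+m_t$, $1\le t\le N$, where $m$ is a random vector with values in $\MM_N(K,V)$.}

\medskip
The vector $m$ may change with $N$, and nothing is assumed about its dependence on $X$. Replacing one observation by an arbitrary number costs at most two breaks.

\medskip
\noindent{\bf Assumption $\Psi$:} {\it $\psi$ is a nonzero real $\mathcal C^\infty$ function supported in $(0,1)$, and $\int t^j\psi(t)\,dt=0$ for $0\le j<M$.}

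\medskip
This assumption is in force throughout. Put $\widehat\psi(x)=\int\psi(t)e^{-ixt}dt$ and $\kappa(y)=\int_\R|\widehat\psi(x)|^2|x|^{-y}dx$. For an integer scale $a\ge M$, let $P_a$ be the least squares polynomial of degree less than $M$ fitted to $\psi$ at the points $k/a$, $1\le k\le a$. Define
$$\psi_a(k)=\frac{\psi(k/a)-P_a(k/a)}{\sqrt a},\qquad e_Y(a,b)=\sum_{k=1}^a\psi_a(k)Y_{b+k},\qquad v(a)=\E\, e_X(a,b)^2 .$$
The correction $P_a$ is smaller than every power of $1/a$. It makes the filter annihilate polynomials exactly, which is needed because $m'$ is unbounded.

Unless stated otherwise, constants depend only on $\psi,M,p,L$ and, locally uniformly, on $\beta$. Scales are at most $N/2$ and are larger than such a constant.

\begin{popy}\label{var}
If $X\in\HH(\beta,L)$, then $v(a)=c\,\kappa(2d)a^{2d}(1+O(a^{-\beta}))$. Under Assumption A$(d,d')$,
$$v(a)=c\,\kappa(2d)a^{2d}+c'\kappa(2d-d')a^{2d-d'}(1+o(1)).$$
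\end{popy}

Bardet and Bibi estimate $v(a)$ by the sample variance $T_N(a)=(N-a)^{-1}\sum_{b=1}^{N-a}e_X(a,b)^2$, which is not observable here. Let $J=3p/2$, and let $w_1,\dots,w_J$ solve the Vandermonde system
\begin{equation}\label{w}
\sum_{j=1}^Jw_jj^2=1,\qquad \sum_{j=1}^Jw_jj^{2k}=0\quad(2\le k\le J).
\end{equation}
For $u>0$, define the robust variogram $R_N$ by
$$\Phi_N(a,u)=\frac1{N-a}\sum_{b=1}^{N-a}\cos\big(u\,e_Y(a,b)\big),\qquad
R_N(a,u)=-\frac2{u^2}\sum_{j=1}^Jw_j\log\Phi_N(a,ju).$$
We set $R_N=1$ if this expression is undefined or not positive.

\begin{rem}
The boundedness of the cosine limits the influence of each break, and the weights remove the bias caused by non-Gaussian innovations. Estimating a variance from the empirical characteristic function is a known method for independent data with sparse means (Cai and Jin, 2010; Comminges {\it et al.}, 2021). Jacod and Todorov (2014) combine several arguments $u$ to remove the bias due to jumps from a volatility estimator.
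\end{rem}

With $\theta=u\sqrt{v(a)}$, put
$$\Delta=\frac{Ka}{N\theta^2}+\frac{Va^{3/2-d}}{N\theta}.$$

\begin{prop}\label{dev}
Let $X\in\HH(\beta,L)$, assume C$(K,V)$, and let $\theta\le\theta_0$. There are a number $B$ and a random variable $\zeta\ge0$, neither depending on $m$, such that
$$|B|\le C(\theta^2/a)^{p/2-1},\qquad \E\zeta^2\le Ca/N,$$
and, on the event $\{\zeta+\Delta\le1/C\}$,
$$\Big|\frac{R_N(a,u)}{v(a)}-1-B\Big|\le C(\zeta+\Delta).$$
Here $C$ may also depend on $\theta_0$.
\end{prop}

For small $\theta$, the robust variogram of $Y$ is equivalent to the ordinary variogram of $X$.

\begin{prop}\label{joint}
Let $X\in\HH(\beta,L)$ and assume C$(K_N,V_N)$. Let $a_N\to\infty$ with $a_N/N\to0$. Consider finitely many deterministic sequences $(a_{N,i},u_{N,i})$ with $a_{N,i}/a_N\to r_i>0$, where the $r_i$ need not be distinct. Suppose that along each of them
\begin{equation}\label{small}
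\theta\to0,\qquad (\theta^2/a_{N,i})^{p/2-1}+\Delta=o\big(\sqrt{a_N/N}\big).
\end{equation}
Then $R_N(a_{N,i},u_{N,i})-T_N(a_{N,i})=o_P\big(v(a_{N,i})\sqrt{a_N/N}\big)$, and
$$\sqrt{\frac N{a_N}}\Big(\log\frac{R_N(a_{N,i},u_{N,i})}{v(a_{N,i})}\Big)_i\tend\mathcal N\big(0,(\gamma_d(r_i,r_j))_{i,j}\big),$$
where
$$\gamma_d(r,r')=4\pi\frac{(rr')^{1-2d}}{\kappa(2d)^2}\int_\R\frac{|\widehat\psi(rx)|^2|\widehat\psi(r'x)|^2}{|x|^{4d}}\,dx .$$
\end{prop}

This is the covariance obtained by Bardet and Bibi for clean data.

\section{Adaptive estimators and a goodness-of-fit test for contaminated samples}\label{S3}

Choose any sequence $\eta_N\to\infty$ with $\eta_N\le\log N$, and put $\omega_N=(\log\eta_N)^{1/4}$. Write
$$\langle x\rangle=2^{\lfloor\log_2x\rfloor},\qquad \widehat d(a,u)=\frac12\log_2\frac{R_N(2a,u)}{R_N(a,u)},\qquad \nu(\beta)=\Big(\frac\beta{p-2}-\frac12\Big)_+ .$$
Note that $\nu(\beta)=0$ exactly when $p\ge2+2\beta$.

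We begin with preliminary estimators of $d$ and $d'$. Estimating the second order exponent first follows the approach of Hall and Welsh (1985) to tail indices. Let $a_\circ=\lceil N^{1/\omega_N^2}\rceil$ and $u_\circ=N^{-1/\omega_N}$, and set
$$\widehat d_N=\widehat d(a_\circ,u_\circ),\qquad
\widehat D_N=\log\frac{R_N(4a_\circ,u_\circ)R_N(a_\circ,u_\circ)}{R_N(2a_\circ,u_\circ)^2}.$$
Let $\widehat\beta_N$ be the number
$$-\frac{\log|\widehat D_N|}{\log a_\circ}-\frac{\omega_N^3}{\log N}$$
rounded down to a multiple of $(\log N)^{-2}$. Set $\widehat\beta_N=1$ if the result is undefined or not positive. The selected scale and argument are
$$\widetilde a_N=\big\lceil N^{1/(1+2\widehat\beta_N)}\big\rceil,\qquad
\widetilde u_N=\big\langle\omega_N^{-1}\,\widetilde a_N^{\,-\widehat d_N-\nu(\widehat\beta_N)}\big\rangle .$$

The last step is the regression of Bardet and Bibi. Fix $\ell\ge3$. Let $Z$ be the matrix with rows $(1,\log i)$, $1\le i\le\ell$, and let $\Gamma(d)=(\gamma_d(i,j))_{i,j\le\ell}$. The matrix $\Gamma(d)$ is continuous in $d\le1/2$. It is invertible, because the functions $|\widehat\psi(i\,\cdot)|^2$ have Fourier transforms with distinct support radii and are therefore linearly independent. With $\widehat\Gamma=\Gamma(\min(\widehat d_N,1/2))$ and $W=(\log R_N(i\widetilde a_N,\widetilde u_N))_{i\le\ell}$, define
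$$\binom{\widetilde c_N}{2\widetilde d_N}=(Z'\widehat\Gamma^{-1}Z)^{-1}Z'\widehat\Gamma^{-1}W,\qquad
\widetilde T_N=\frac N{\widetilde a_N}\Big\|\widehat\Gamma^{-1/2}\Big(W-Z\binom{\widetilde c_N}{2\widetilde d_N}\Big)\Big\|^2 .$$
Both are set to zero if a required scale is unavailable. They use no knowledge of $d$, $d'$, $K$ or $V$.

\begin{thm}\label{clt}
Assume A$(d,d')$ and C$(K_N,V_N)$, where, with $\nu=\nu(d')$,
\begin{equation}\label{KV}
K_N\le\eta_N^{-1}N^{\frac{d'-2\nu}{1+2d'}},\qquad V_N\le\eta_N^{-1}N^{\frac{d'+d-1/2-\nu}{1+2d'}} .
\end{equation}
Then, with $\sigma_d^2(\ell)=(0\ \frac12)(Z'\Gamma(d)^{-1}Z)^{-1}(0\ \frac12)'$,
$$\sqrt{\frac N{\widetilde a_N}}\,(\widetilde d_N-d)\tend\mathcal N(0,\sigma_d^2(\ell)),\qquad
\frac{N^{\frac{d'}{1+2d'}}}{\eta_N}\,|\widetilde d_N-d|\overset{P}{\longrightarrow}0,$$
and $\widetilde T_N\tend\chi^2(\ell-2)$.
\end{thm}

\begin{rem}
\begin{enumerate}
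\item For $p=4$ and $m=0$ we recover, for the modified statistics, the conclusions of Theorems 1 and 2 of Bardet and Bibi. Under the same four moments, (\ref{KV}) allows $N^{\min(d',1)/(1+2d')}/\eta_N$ breaks.
\item A FARIMA$(0,d,0)$ process with $0<d<1/2$ has $d'=2$. With $p=6$, the conditions are $K_N\le N^{2/5}/\eta_N$ and $V_N\le N^{(3+2d)/10}/\eta_N$.
\item If $|d|<1/2$ and $d'>1/2-d$, every trend of bounded total variation is allowed. This includes every bounded monotone trend, with no smoothness.
\end{enumerate}
\end{rem}

When (\ref{KV}) fails, the large scales are too corrupted and smaller ones must be used. Define, with $\nu=\nu(\beta)$,
$$r_N(\beta,d,K,V)=\max\Big\{N^{-\frac\beta{1+2\beta}},\ \Big(\frac KN\Big)^{\frac\beta{\beta+1+2\nu}},\ \Big(\frac VN\Big)^{\frac\beta{\beta+3/2-d+\nu}}\Big\}.$$
Given $\beta,A>0$, consider the scales $a_j=2^ja_\circ\le N/4$, $j\ge0$. Let $\mathcal I_j$ be the closed interval with
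$$\text{center }\ \widehat d\big(a_j,\langle a_j^{-\widehat d_N-\nu(\beta)}\rangle\big)\quad\text{and radius }\ Aa_j^{-\beta}.$$
Let $\overline d_N(\beta,A)$ be the midpoint of the last nonempty intersection $\mathcal I_0\cap\dots\cap\mathcal I_j$. This is the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). Here the radii bound the bias, and the unknown quantity is the error due to contamination.

\begin{thm}\label{rate}
Fix $\epsilon\in(0,1)$ and assume C$(K,V)$ with $K,V\le N^{1-\epsilon}$.
\begin{enumerate}
\item There is $A_0=A_0(\beta,L)$ such that, for fixed $A\ge A_0$,
$$\overline d_N(\beta,A)-d=O_P\big(r_N(\beta,d,K,V)\big),$$
uniformly in $X\in\HH(\beta,L)$, $K$, $V$ and $m$.
\item Under A$(d,d')$, the fully data-driven version satisfies
$$\overline d_N(\widehat\beta_N,\omega_N)-d=o_P\big(\eta_N\,r_N(d',d,K,V)\big).$$
\end{enumerate}
\end{thm}

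\section{Optimality of the rates and of the thresholds}\label{S4}

In this section $p\ge2+2\beta$, so that $\nu(\beta)=0$. We fix $d_0\in(-1/2,1/2)$ and take $L$ at least equal to the $p$th moment of a standard Gaussian variable.

\begin{thm}\label{lower}
There is $\epsilon_1>0$ with the following property. Let $N$ be large, $K,V\in[0,N]$ and $r=r_N(\beta,d_0,K,V)$. For every estimator $d^*$, there are a Gaussian process $X\in\HH(\beta,L)$ satisfying A$(d,\beta)$ with $d\in[d_0,d_0+r]$, and a contamination satisfying C$(K,V)$, such that
$$\Pr\big(|d^*(Y_1,\dots,Y_N)-d|\ge\epsilon_1r\big)\ge1/3 .$$
\end{thm}

Since $r_N$ is nonincreasing in $d$, this matches Theorem \ref{rate} up to a constant. The first of the three terms of $r_N$ is the classical bound of Giraitis {\it et al.} (1997). In particular, no estimator keeps the rate $N^{-\beta/(1+2\beta)}$ uniformly if
$$K_N\gg N^{\frac{\beta}{1+2\beta}}\qquad\text{or}\qquad V_N\gg N^{\frac{\beta+d_0-1/2}{1+2\beta}}.$$
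These are the thresholds in (\ref{KV}).

The contamination used in Theorem \ref{lower} depends on $X$. The next result measures what this dependence costs. A similar logarithmic gain is known for independent data (Cai and Jin, 2010; Comminges {\it et al.}, 2021).

\begin{thm}\label{det}
Let $r=r_N\big(\beta,d_0,K/\log N,V/\sqrt{\log N}\big)$.
\begin{enumerate}
\item With this value of $r$, Theorem \ref{lower} holds with a deterministic $m\in\MM_N(K,V)$.
\item Suppose that $p>2+2\beta$ and that each of $K,V$ is either zero or a fixed power of $N$ with exponent less than one. Then some estimator has error $O_P(r)$, uniformly over $X\in\HH(\beta,L)$ with $d\ge d_0$ and over deterministic $m\in\MM_N(K,V)$.
\end{enumerate}
\end{thm}

\section{Proofs}\label{S5}

\begin{proof}[Proof of Property \ref{var}]
By Poisson summation and the vanishing moments, $a^{-1}\sum_k(k/a)^j\psi(k/a)=O(a^{-q})$ for $j<M$ and every $q$. The normalized Gram matrix of the least squares fit converges to an invertible matrix, so the coefficients of $P_a$ are also $O(a^{-q})$.

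Let $h_a(\lambda)=\sum_k\psi_a(k)e^{-ik\lambda}$. Poisson summation gives
$$h_a(\lambda)-\sqrt a\,\widehat\psi(a\lambda)=\sqrt a\sum_{j\ne0}\widehat\psi(a\lambda+2\pi aj)-\frac1{\sqrt a}\sum_{k=1}^aP_a(k/a)e^{-ik\lambda}.$$
The left side vanishes at zero, and the right side has derivative $O(a^{-q})$ on $[-\pi,\pi]$. The difference is therefore $O(a^{-q}|\lambda|)$ for every $q$. Set
$$\chi_a(x)=a^{-d-1/2}h_a(x/a)\sqrt{f(x/a)}\,\one_{|x|\le a\pi},\qquad \chi(x)=\sqrt c\,\widehat\psi(x)|x|^{-d}.$$
Since $\widehat\psi$ vanishes at zero and decays rapidly, the definition of $\HH(\beta,L)$ yields
\begin{equation}\label{chi}
|\chi(x)|\le\frac C{(1+|x|)^2},\qquad|\chi_a(x)-\chi(x)|\le\frac{Ca^{-\beta}}{(1+|x|)^2}.
\end{equation}
The first assertion follows from $v(a)=a^{2d}\|\chi_a\|_2^2$. For the second, put $f^*(\lambda)=|\lambda|^{2d}f(\lambda)$. Then
$$a^{-2d}v(a)-c\kappa(2d)=\int_{|x|\le a\pi}|\widehat\psi(x)|^2|x|^{-2d}\big(f^*(x/a)-c\big)dx+O(a^{-q}).$$
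Multiply by $a^{d'}$ and apply dominated convergence.
\end{proof}

From now on $n=N-a$ and
$$z_b=\frac{e_X(a,b)}{\sqrt{v(a)}}=\sum_sg(b-s)\xi_s .$$
The transfer function $\widehat g(\lambda)=\sum_sg(s)e^{-is\lambda}$ has modulus $\sqrt{2\pi a}\,|\chi_a(a\lambda)|/\|\chi_a\|_2$. By (\ref{chi}) and Fourier inversion,
\begin{equation}\label{g}
\sum_sg(s)^2=1,\qquad\sup|\widehat g|\le C\sqrt a,\qquad\sup|g|\le C/\sqrt a .
\end{equation}
The numbers $q_s=\sum_{b=1}^ng(b-s)^2$ satisfy $q_s\le1$ and $\sum_sq_s=n$. Also $\E z_b^4\le C$.

\begin{lem}\label{ES}
Let $\varphi_1,\dots,\varphi_n$ be $\mathcal C^2$ functions with $\E\varphi_b'(z_b)^2\le A_1^2$ and $|\varphi_b''|\le A_2$. Then
$$\Var\Big(\frac1n\sum_{b=1}^n\varphi_b(z_b)\Big)\le C\,\frac{aA_1^2+A_2^2}N .$$
\end{lem}

\begin{proof}
Let $F=\sum_b\varphi_b(z_b)$, which is square integrable, and let $D_s=\sum_bg(b-s)\varphi_b'(z_b)$. Denote by $F_s^0$ and $D_s^0$ their values when $\xi_s$ is replaced by zero. These are independent of $\xi_s$. Taylor's formula gives
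$$|F-F_s^0-\xi_sD_s^0|\le A_2q_s\xi_s^2/2,\qquad|D_s-D_s^0|\le A_2q_s|\xi_s|.$$
The Efron--Stein inequality extends to countably many variables by martingale convergence, so
$$\Var F\le\sum_s\E(F-F_s^0)^2\le C\sum_s\big(\E D_s^2+A_2^2q_s^2\big).$$
Finally $\sum_sq_s^2\le n$, and Parseval's identity with (\ref{g}) gives $\sum_sD_s^2\le Ca\sum_b\varphi_b'(z_b)^2$.
\end{proof}

\begin{lem}\label{bias}
For $|t|\le J\log a$, both $\E\cos(tz_1)$ and $|\E e^{itz_1}|$ lie between $C^{-1}e^{-t^2/2}$ and $Ce^{-t^2/2}$. With $\Lambda(t)=\log\E\cos(tz_1)$ and $0<\theta\le\log a$, the number
$$B=-\frac2{\theta^2}\sum_{j=1}^Jw_j\Lambda(j\theta)-1$$
satisfies $|B|\le C(\theta^2/a)^{p/2-1}$.
\end{lem}

\begin{proof}
The function $\log\E e^{it\xi_0}$ has a bounded $p$th derivative on $[-1,1]$. By (\ref{g}), $\sum_s|g(s)|^k\le Ca^{1-k/2}$ for $3\le k\le p$. Summing the Taylor expansions at the points $tg(s)$, we obtain, for $|t|\le J\log a$,
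$$\E e^{itz_1}=\exp\big(-t^2/2+\Theta(t)+O(t^pa^{1-p/2})\big).$$
Here $\Theta$ is a polynomial with terms of degrees $k=3,\dots,p-1$ and coefficients $O(a^{1-k/2})$. For a small constant $c_1$, we have $|\Theta|\le1/4$ on the complex disc $|t|\le c_1a^{1/6}$. This proves the first assertion.

On this disc, $\Xi(t)=\log\big((e^{\Theta(t)}+e^{\Theta(-t)})/2\big)$ is holomorphic, bounded and even, and it is $O(t^4)$ at zero. Moreover,
$$\Lambda(t)=-t^2/2+\Xi(t)+O(t^pa^{1-p/2}).$$
By (\ref{w}), all Taylor terms of degree at most $2J$ cancel in $\sum_jw_j\Xi(j\theta)$. Cauchy's estimates bound the remainder by $C(\theta a^{-1/6})^{3p+2}$, which is at most $C\theta^pa^{1-p/2}$ because $\theta\le\log a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dev}]
The coefficient $e_{m'}(a,b)$ vanishes unless its window contains a break. This happens for at most $Ka$ values of $b$. Since $\sum_k\psi_a(k)=0$ and $\sum_k|\psi_a(k)|\le C\sqrt a$,
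$$|e_{m''}(a,b)|\le C\sqrt a\sum_{t=b+1}^{b+a-1}|m''_{t+1}-m''_t|,\qquad\text{hence}\qquad\sum_b|e_{m''}(a,b)|\le CVa^{3/2}.$$
As $u\le C\theta a^{-d}$, it follows that, for every $\theta>0$ and $j\le J$,
\begin{equation}\label{cont}
\frac1n\sum_b\big|e^{iju\,e_m(a,b)}-1\big|\le C\,\frac{Ka+uVa^{3/2}}N\le C\theta^2\Delta .
\end{equation}
This holds for all $m\in\MM_N(K,V)$ simultaneously.

Put $\phi_t(z)=2(1-\cos tz)/t^2$ and
$$\zeta_j=\frac1n\sum_b\big(\phi_{j\theta}(z_b)-\E\phi_{j\theta}(z_b)\big),\qquad\zeta=\sum_{j=1}^J|\zeta_j|.$$
Since $|\phi_t'(z)|\le2|z|$ and $|\phi_t''|\le2$, Lemma \ref{ES} gives $\E\zeta^2\le Ca/N$. By (\ref{cont}),
$$\Phi_N(a,ju)=e^{\Lambda(j\theta)}-\tfrac12j^2\theta^2\zeta_j+O(\theta^2\Delta).$$
The first term is bounded below by Lemma \ref{bias}. When $\zeta+\Delta$ is small enough we can expand the logarithms, and we obtain
\begin{equation}\label{lin}
\frac{R_N(a,u)}{v(a)}=1+B+\sum_{j=1}^Jw_jj^2e^{-\Lambda(j\theta)}\zeta_j+O(\Delta+\zeta^2).
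\end{equation}
Together with Lemma \ref{bias}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{joint}]
{\bf Step 1: reduction to the clean variogram.} The function $\phi_t(z)-z^2$ has first derivative bounded by $|t|z^2$ and second derivative bounded by $4$. At each scale $a$ under consideration, Lemma \ref{ES} gives
$$\E\Big(\zeta_j-\frac{T_N(a)}{v(a)}+1\Big)^2\le C\,\frac{\theta^2a+1}N=o(a/N).$$
Insert this in (\ref{lin}), and use (\ref{small}), $\Lambda(j\theta)\to0$ and $\sum_jw_jj^2=1$. This proves the first assertion.

\medskip\noindent{\bf Step 2: the covariance.} Write $a=a_N$, and use the index $i$ for quantities attached to $a_{N,i}$. We have $T_N(a_{N,i})/v(a_{N,i})=\xi'Q_i\xi$, where
$$Q_i(s,s')=\frac1{n_i}\sum_{b=1}^{n_i}g_i(b-s)g_i(b-s').$$
By (\ref{g}) and the bounds on $q_s$,
\begin{equation}\label{Q}
\|Q_i\|_{\rm op}\le Ca/N,\qquad\sum_sQ_i(s,s)^2\le2/N .
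\end{equation}
Also $\operatorname{tr}(Q_iQ_j)=(n_in_j)^{-1}\sum_{b,b'}\rho_N(b-b')^2$, where $\rho_N$ is the cross-covariance of the two normalized coefficient sequences. By the spectral representation and (\ref{chi}), $\rho_N(k)=\int e^{ikx/a}G_N(x)\,dx$, where $G_N$ is supported in $[-a\pi,a\pi]$ and converges in $L^1$ and $L^2$ to
$$G(x)=\sqrt{r_ir_j}\;\overline{\chi(r_ix)}\,\chi(r_jx)/\|\chi\|_2^2 .$$
The step functions $y\mapsto\rho_N(\lfloor ay\rfloor)$ converge pointwise to $\int e^{ixy}G(x)\,dx$. Their squared $L^2$ norms equal $2\pi\|G_N\|_2^2$ and converge to that of the limit. Hence they converge in $L^2$.

It follows that the lags $|k|>\sqrt{aN}$ contribute $o(a)$ to $\sum_k\rho_N(k)^2$. Every lag corresponds to at most $N$ pairs $(b,b')$, and the lags $|k|\le\sqrt{aN}$ correspond uniformly to $N(1+o(1))$ pairs. Therefore
$$2\,\frac Na\operatorname{tr}(Q_iQ_j)\longrightarrow4\pi\|G\|_2^2=\gamma_d(r_i,r_j).$$

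\medskip\noindent{\bf Step 3: normality.} We use the following case of de Jong (1987, Theorem 5.2). Let the $\xi_s$ be independent, identically distributed and standardized, with a finite fourth moment. If symmetric matrices $Q^{(N)}$ with zero diagonal satisfy $\|Q^{(N)}\|_{\rm op}\to0$ and $2\operatorname{tr}((Q^{(N)})^2)\to\sigma^2$, then $\xi'Q^{(N)}\xi\tend\mathcal N(0,\sigma^2)$. Infinite Hilbert--Schmidt matrices are covered by truncation, and the case $\sigma=0$ is immediate.

Consider a linear combination of the matrices $\sqrt{N/a}\,Q_i$. By (\ref{Q}), its operator norm tends to zero and its diagonal has $\ell^2$ norm $O(a^{-1/2})$. The centered diagonal part of the quadratic form is thus $o_P(1)$, and the cited theorem applies to the rest. We conclude by the Cram\'er--Wold device, Step 1 and the delta method.
\end{proof}

\begin{lem}\label{pilot}
Assume C$(K,V)$ with $K,V\le N^{1-\epsilon}$, $\epsilon\in(0,1)$. Then $\widehat d_N-d=o_P(1/\log N)$, uniformly over $\HH(\beta,L)$ and the contamination. Under A$(d,d')$, there are deterministic numbers
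$$\beta_N=d'-(1+o(1))\frac{\omega_N^3}{\log N},\qquad\beta_N'=\beta_N+(\log N)^{-2},$$
such that $\Pr(\widehat\beta_N\in\{\beta_N,\beta_N'\})\to1$.
\end{lem}

\begin{proof}
Apply Proposition \ref{dev} at $(ia_\circ,u_\circ)$ for $i=1,2,4$. Here $a_\circ=N^{o(1)}$ and $\theta=N^{-(1+o(1))/\omega_N}$. Thus $\Delta\le N^{-\epsilon+o(1)}$, and the deterministic biases $B_i$ are smaller than every power of $1/a_\circ$. Hence
$$\log R_N(ia_\circ,u_\circ)=\log v(ia_\circ)+\log(1+B_i)+O_P(N^{-\epsilon/3}).$$
The first claim follows from Property \ref{var}, since $a_\circ^{-\beta}=o(1/\log N)$.

Under A$(d,d')$, the same expansion gives $\widehat D_N=D_N+O_P(N^{-\epsilon/3})$, where $D_N$ is deterministic and
$$D_N\sim\frac{c'\kappa(2d-d')}{c\,\kappa(2d)}(1-2^{-d'})^2a_\circ^{-d'} .$$
In particular $|D_N|=N^{-o(1)}$. So $-\log|\widehat D_N|/\log a_\circ$ is within $O_P(N^{-\epsilon/4})$ of a deterministic number of the form $d'+O(\omega_N^2/\log N)$. After the shift and the rounding, only two consecutive grid values are possible, with probability tending to one.
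\end{proof}

The following consequence will be used several times. Let $a\le N$ and $x>0$ be deterministic. On the event $|\widehat d_N-d|\le1/\log N$,
\begin{equation}\label{round}
\langle x\,a^{-\widehat d_N}\rangle\ \text{ is one of at most five deterministic numbers, all of order }xa^{-d}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{clt}]
Condition (\ref{KV}) implies $K_N,V_N\le\sqrt N$, so Lemma \ref{pilot} applies. By (\ref{round}), with probability tending to one, $(\widetilde a_N,\widetilde u_N)$ belongs to a list of ten deterministic pairs $(a,u)$. Each of them corresponds to some $\beta\in\{\beta_N,\beta_N'\}$ and satisfies
$$a=\lceil N^{1/(1+2\beta)}\rceil=N^{1/(1+2d')}e^{O(\omega_N^3)},\qquad\sqrt{N/a}\le a^\beta .$$
At the scales $a,\dots,\ell a$ we have $\theta\asymp\omega_N^{-1}a^{-\nu(\beta)}\to0$. The ratio of the two possible values of $a$ tends to one.

We check (\ref{small}). Since $(1+2\nu(\beta))(p/2-1)\ge\beta$,
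$$\sqrt{N/a}\,(\theta^2/a)^{p/2-1}\le C\omega_N^{2-p}\to0 .$$
Since $\nu(\beta)\le\nu=\nu(d')$ and $\eta_N=e^{\omega_N^4}$, condition (\ref{KV}) gives
$$\sqrt{N/a}\;\Delta\le\frac{C\omega_N^2}{\sqrt N}\big(K_Na^{1/2+2\nu}+V_Na^{1-d+\nu}\big)\le\frac{e^{O(\omega_N^3)}}{\eta_N}\to0 .$$
The bias in Property \ref{var} is negligible too, because $\sqrt{N/a}\,a^{-d'}\le a^{\beta-d'}\to0$.

Apply Proposition \ref{joint} jointly to all the pairs $(ia,u)$, where $i\le\ell$ and $(a,u)$ is in the list. Two coordinates with the same $i$ have the same limiting scale ratio, so their difference tends to zero in probability. The random choice within the list therefore does not affect the limit:
$$\sqrt{\frac N{\widetilde a_N}}\Big(W-Z\binom{\log(c\kappa(2d)\widetilde a_N^{2d})}{2d}\Big)\tend\mathcal N(0,\Gamma(d)).$$
As $\widehat\Gamma\to\Gamma(d)$ in probability, Slutsky's lemma gives the limit law of $\widetilde d_N$. It also shows that $\widetilde T_N$ converges to the squared norm of the projection of a standard Gaussian vector on a subspace of dimension $\ell-2$. Finally, with probability tending to one,
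$$N^{d'/(1+2d')}\sqrt{\widetilde a_N/N}=e^{O(\omega_N^3)}=o(\eta_N).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $r=r_N(\beta,d,K,V)$, $\nu=\nu(\beta)$ and $a^*=r^{-1/\beta}$. Then $a^*\le N^{1/(1+2\beta)}$, and $a^*$ exceeds a fixed positive power of $N$. In particular $a^*/a_\circ\to\infty$. For $a\le a^*$,
$$\frac{Ka^{1+2\nu}}N\le a^{-\beta},\qquad\frac{Va^{3/2-d+\nu}}N\le a^{-\beta},\qquad\frac{a^{1+2\beta}}N\le\frac a{a^*}.$$

Fix $x\in(0,1)$ and consider the scales $a_j\le xa^*$. For each deterministic argument given by (\ref{round}), we have $\theta\asymp a_j^{-\nu}$ at the scales $a_j$ and $2a_j$. Hence $|B|+\Delta\le Ca_j^{-\beta}$. By Chebyshev's inequality, $\Pr(\zeta>a_j^{-\beta})\le Ca_j/a^*$, and these probabilities add up to at most $Cx$.

Outside an event of probability $Cx+o(1)$, Proposition \ref{dev} and Property \ref{var} thus place the center of every such $\mathcal I_j$ within $A_0a_j^{-\beta}$ of $d$. The constant $A_0$ does not depend on $x$. For $A\ge A_0$, all these intervals contain $d$. The estimator then belongs to the last of them, so
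\begin{equation}\label{lep}
\Pr\big(|\overline d_N(\beta,A)-d|>2A(2/x)^\beta r\big)\le Cx+o(1).
\end{equation}
This bound is uniform as required, and also uniform in $A\ge A_0$ and locally uniform in $\beta$. This proves part 1.

Under A$(d,d')$, there is one $L$ such that $X\in\HH(\beta,L)$ for all $\beta\le d'$. Apply (\ref{lep}) with $A=\omega_N$ and $\beta\in\{\beta_N,\beta_N'\}$. The exponents in $r_N$ are positive and locally Lipschitz in $\beta$, and $r_N\ge N^{-1/2}$. Therefore $r_N(\beta,d,K,V)\le e^{C\omega_N^3}r_N(d',d,K,V)$. Part 2 follows because $\omega_Ne^{C\omega_N^3}=o(\eta_N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Constants may now depend on $d_0$, but not on the small constant $\epsilon_0$ introduced below.

\medskip\noindent{\bf Step 1: two spectral densities.} Put
$$a=\lceil r^{-1/\beta}\rceil\le N,\qquad\delta=\epsilon_0a^{-\beta},\qquad d_1=d_0+\delta/2,\qquad\iota=(1-2d_0)/4 .$$
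Let $\phi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Define
$$f_0(\lambda)=|\lambda|^{-2d_0}(1+|\lambda|^\beta),\qquad f_1=f_0(1+h),\qquad h(\lambda)=\phi(a\lambda)\big(|a\lambda|^{-\delta}-1\big)\ge0 .$$
For $\lambda>0$,
$$\lambda^{2d_1}f_1(\lambda)=a^{-\delta}(1+\lambda^\beta)\Big(1+\big(1-\phi(a\lambda)\big)\big((a\lambda)^\delta-1\big)\Big).$$
We have $\delta\log a\le\epsilon_0/\beta$, and $|x^\delta-1|\le C\delta x^\beta$ for $x\ge1/2$. For small $\epsilon_0$, the Gaussian process $X^i$ with spectral density $f_i$ therefore belongs to $\HH(\beta,L)$ and satisfies A$(d_i,\beta)$. It is linear, with transfer function $\sqrt{2\pi f_i}$. Below, $X^i$ stands for its first $N$ values and $\Sigma_i$ for their covariance matrix.

For $y\in\mathbb C^N$ with Fourier sum $\widehat y$, Parseval's identity and the Cauchy--Schwarz inequality give
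\begin{equation}\label{inv}
y^*\Sigma_0^{-1}y=\sup_{x\ne0}\frac{|x^*y|^2}{x^*\Sigma_0x}\le\frac1{4\pi^2}\int_{-\pi}^\pi\frac{|\widehat y|^2}{f_0}.
\end{equation}

\medskip\noindent{\bf Step 2: decomposition into indicators of intervals.} Let $\rho(k)=\int e^{ik\lambda}(f_1-f_0)\,d\lambda$ and $\mu_k=\rho(k+1)-2\rho(k)+\rho(k-1)$. A change of variable gives $\mu_k=\delta a^{2d_0-3}\int e^{ikx/a}H(x)\,dx$, where
$$H(x)=-4a^2\sin^2\Big(\frac x{2a}\Big)\,|x|^{-2d_0}\big(1+|x/a|^\beta\big)\,\phi(x)\,\frac{|x|^{-\delta}-1}\delta .$$
For $\delta\le\iota/2$ and $0\le j\le4$, we have $|H^{(j)}(x)|\le C|x|^{2-2d_0-\iota-j}$. When $k>a$, split $H$ with the cutoff $\phi(kx/a)$. Bound the inner part in $L^1$, and integrate the outer part by parts four times. Since $0<2-2d_0-\iota<3$, we obtain
\begin{equation}\label{mu}
|\mu_k|\le C\delta a^{2d_0-3}(1+k/a)^{2d_0-3+\iota},\qquad k\ge1 .
\end{equation}
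In particular $\sum_kk|\mu_k|<\infty$. It follows that $\rho(j)=\sum_{k\ge1}\mu_k(k-|j|)_+$, because both sides are even, have the same second differences at $j\ge1$, and vanish at infinity.

Now $(k-|t-t'|)_+$ is the number of intervals of $k$ integers containing both $t$ and $t'$. Therefore
\begin{equation}\label{box}
\Sigma_1-\Sigma_0=\sum_I\mu_{|I|}\one_I\one_I',
\end{equation}
where $I$ runs over the finite intervals of $\Z$ meeting $\{1,\dots,N\}$, and $\one_I\in\R^N$ is the restricted indicator.

Put $s_I=(\one_I'\Sigma_0^{-1}\one_I)^{-1/2}$. Since $|d_0|<1/2$, we have $\int\min(k^2,\lambda^{-2})|\lambda|^{2d_0}d\lambda\le Ck^{1-2d_0}$. So (\ref{inv}) gives $s_I^{-2}\le C\min(|I|,N)^{1-2d_0}$. We claim that
\begin{equation}\label{S}
S_0:=\sum_I\frac{|\mu_{|I|}|}{s_I^2}\le C\delta\frac Na,\qquad S_1:=\sum_I\frac{|\mu_{|I|}|}{s_I}\le C\delta Na^{d_0-3/2}.
\end{equation}
There are $N+k-1$ intervals of length $k$. By (\ref{mu}), the lengths $k\le N$ contribute to $S_i$ at most
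$$CN\sum_k|\mu_k|k^{(2-i)(1/2-d_0)}\le C\delta\,\frac Na\,a^{-i(1/2-d_0)}.$$
The lengths $k>N$ contribute at most
$$CN^{(2-i)(1/2-d_0)}\sum_{k>N}k|\mu_k|\le C\delta\Big(\frac Na\Big)^\iota N^{-i(1/2-d_0)},$$
which obeys the same bound. This proves (\ref{S}).

\medskip\noindent{\bf Step 3: couplings.} For $x\in\R^N$, with the convention $x_0=0$, let
$$\varrho_0(x)=\#\{t:x_t\ne x_{t-1}\},\qquad\varrho_1(x)=\sum_t|x_t-x_{t-1}| .$$
Each $\varrho_i(x-y)$ is a lower semicontinuous metric on $\R^N$. For such a metric, the Kantorovich--Rubinstein theorem (Villani, 2003, Theorem 1.14) states that the infimum of $\E\varrho_i(X^1-X^0)$ over all couplings equals the supremum of $\E F(X^1)-\E F(X^0)$ over integrable $1$-Lipschitz functions $F$.

Let $\pi_t$ be the centered Gaussian density with covariance $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$. Let $\partial_I$ denote differentiation in the direction $\one_I$. By (\ref{box}),
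\begin{equation}\label{heat}
\partial_t\pi_t=\frac12\sum_I\mu_{|I|}\,\partial_I^2\pi_t .
\end{equation}
We have $\Sigma_t\ge\Sigma_0\ge s_I^2\one_I\one_I'$. Hence $\pi_t$ is the density of $U+s_IG\one_I$, where $U$ is Gaussian and $G$ is an independent standard Gaussian variable. If $G'$ is a further independent copy of $G$, then
$$\int F\,\partial_I^2\pi_t=s_I^{-2}\,\E\Big[(G^2-1)\big(F(U+s_IG\one_I)-F(U+s_IG'\one_I)\big)\Big].$$
The difference inside the expectation is bounded in modulus by $2$ for the metric $\varrho_0$, and by $2s_I|G-G'|$ for $\varrho_1$. Integrate (\ref{heat}) against $F$ and over $t\in[0,1]$. For each $i\in\{0,1\}$, we obtain a coupling with
\begin{equation}\label{coup}
\E\varrho_i(X^1-X^0)\le CS_i .
\end{equation}

\medskip\noindent{\bf Step 4: the clean samples.} Let $(E_j)_{j\le N}$ be an orthonormal basis of the span of $e^{it\lambda}$, $1\le t\le N$, in $L^2(f_0\,d\lambda)$. The eigenvalues $x_j\ge0$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ are those of the matrix $(\int E_j\overline{E_k}\,hf_0)_{j,k}$. By (\ref{inv}) with $y=(e^{it\lambda})_t$, for $|\lambda|\le1$,
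$$\sum_j|E_j(\lambda)|^2\le C\int_\R\min\big(N^2,|\lambda-x|^{-2}\big)|x|^{2d_0}dx\le CN\big(|\lambda|+1/N\big)^{2d_0}.$$
Also $h(\lambda)\le C\delta|a\lambda|^{-\iota}\one_{|a\lambda|\le1}$. Bessel's inequality and $a\le N$ now give
$$\sum_jx_j^2\le\int h^2f_0\sum_j|E_j|^2\le C\delta^2\frac Na\int_0^1x^{-2\iota-2\max(d_0,0)}dx\le C\delta^2\frac Na .$$
The Kullback--Leibler divergence of the law of $X^1$ from that of $X^0$ equals $\frac12\sum_j(x_j-\log(1+x_j))$. It is therefore at most $C\delta^2N/a$.

\medskip\noindent{\bf Step 5: conclusion.} Take $\epsilon_0$ small, and consider which term attains the maximum defining $r$.
\begin{itemize}
\item If it is the first, then $\delta^2N/a\le\epsilon_0^2$. Take $m=0$ and use Step 4 with Pinsker's inequality.
\item If it is the second, then $S_0\le C\epsilon_0K$. Under the coupling (\ref{coup}), take $m=X^1-X^0$ when $\varrho_0(X^1-X^0)\le K$, and $m=0$ otherwise. By Markov's inequality, $\Pr(X^0+m\ne X^1)\le1/4$.
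\item If it is the third, then $S_1\le C\epsilon_0V$. Proceed in the same way with $\varrho_1$ and $V$.
\end{itemize}
In each case $m\in\MM_N(K,V)$, and the laws of $X^0+m$ and $X^1$ are within $1/4$ in total variation. The two sets $\{|d^*-d_i|\ge\delta/4\}$ cover the sample space. Hence one of them has probability at least $3/8$ under the corresponding law. Finally, $\delta\ge\epsilon_02^{-\beta}r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
{\bf Step 1: the lower bound.} Keep the previous construction, with the new value of $r$. If the first term attains the maximum, take $m=0$ as before. Otherwise we construct contaminations independent of the processes. The idea of matching Fourier transforms on an interval of length of order $\sqrt{\log N}$ is used by Cai and Jin (2010) for independent data.

Let $\mathfrak n$ be the standard Gaussian density and $\tau=\sqrt{8\log N}$. Let $k$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$. The function $\vartheta(x)=\tau^3k''(\tau x)$ satisfies
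$$\int\vartheta=0,\quad\int|\vartheta|\le C\tau^2,\quad\int|x\vartheta(x)|\,dx\le C\tau,\quad\|\mathfrak n''-\vartheta*\mathfrak n\|_1\le CN^{-2}.$$
For the last bound, the Fourier transform of the difference is $-y^2e^{-y^2/2}(1-\widehat k(y/\tau))$. This function and its derivative have $L^2$ norms $O(e^{-\tau^2/4})$, which bounds the $L^1$ norm of the difference by the Cauchy--Schwarz inequality.

Let $\vartheta_I$ be the image of the signed measure $\vartheta(x)dx$ under $x\mapsto xs_I\one_I$. Set
$$\Pi=\sum_I\frac{\mu_{|I|}}{2s_I^2}\,\vartheta_I .$$
This is a finite signed measure on $\R^N$ of total mass zero. Write $\Pi=\Pi^+-\Pi^-$ for its Jordan decomposition, and let $\mathcal Q_t$ be the compound Poisson law with L\'evy measure $(1-t)\Pi^++t\Pi^-$. Then
$$\partial_t(\pi_t*\mathcal Q_t)=(\partial_t\pi_t-\Pi*\pi_t)*\mathcal Q_t .$$
In the representation $U+s_IG\one_I$ of $\pi_t$, replacing the density of $G$ by $\mathfrak n''$ gives $s_I^2\partial_I^2\pi_t$. Replacing it by $\vartheta*\mathfrak n$ gives $\vartheta_I*\pi_t$. Hence (\ref{heat}) and (\ref{S}) imply
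$$\|\partial_t\pi_t-\Pi*\pi_t\|_1\le CS_0N^{-2}\le C/N .$$

Let $m^i$ have law $\mathcal Q_i$ and be independent of $X^i$, for $i=0,1$. The laws of $X^0+m^0$ and $X^1+m^1$ are then within $C/N$ in total variation. By subadditivity,
$$\E\varrho_0(m^i)\le C\tau^2S_0,\qquad\E\varrho_1(m^i)\le C\tau S_1 .$$
According to the term attaining the maximum in $r$, either the first bound is at most $C\epsilon_0K$ or the second is at most $C\epsilon_0V$. Thus $\Pr(m^i\notin\MM_N(K,V))\le1/8$ for small $\epsilon_0$. For some $i$ and large $N$, it follows that
$$\Pr\big(|d^*(X^i+m^i)-d_i|\ge\delta/4,\ m^i\in\MM_N(K,V)\big)\ge\frac38-\frac CN>\frac13 .$$
Conditioning on $m^i$ gives a deterministic contamination with the required property.

\medskip\noindent{\bf Step 2: the upper bound.} If $r_N(\beta,d_0,K,V)=N^{-\beta/(1+2\beta)}$, Theorem \ref{rate} suffices. Otherwise, since $K$ and $V$ are zero or powers of $N$, there is $\epsilon>0$ such that
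$$N^{\epsilon-\beta/(1+2\beta)}\le r\le N^{-\epsilon}$$
for large $N$. Use the estimator $\widehat d(a,u)$ with
$$a=\lceil r^{-1/\beta}\rceil,\qquad u=\big\langle\epsilon_2\sqrt{\log N}\,a^{-\widehat d_N}\big\rangle,$$
where $\epsilon_2$ is a small constant. By (\ref{round}), it is enough to treat a deterministic $u$ with $\theta\asymp\epsilon_2\sqrt{\log N}$. We argue at the scale $a$; the scale $2a$ is treated identically.

For large $N$ we have $1\le\theta\le\log a$, $\Delta=O(r)$ and $\sqrt{a/N}=O(rN^{-\epsilon})$. Lemma \ref{bias} gives $B=o(r)$, because $p>2+2\beta$. It also gives $e^{\Lambda(j\theta)}\ge C^{-1}N^{-\epsilon/2}$ for $j\le J$, if $\epsilon_2$ is small enough. Since $m$ is deterministic, (\ref{cont}) and Lemma \ref{bias} yield
$$\E\Phi_N(a,ju)=\operatorname{Re}\Big(\E e^{ij\theta z_1}\cdot\frac1n\sum_be^{iju\,e_m(a,b)}\Big)=e^{\Lambda(j\theta)}\big(1+O(\theta^2\Delta)\big).$$
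Lemma \ref{ES}, applied to $\varphi_b(z)=\cos(j\theta z+ju\,e_m(a,b))$, gives $\Var\Phi_N(a,ju)\le C\theta^4a/N$. Therefore
$$\Phi_N(a,ju)=e^{\Lambda(j\theta)}\big(1+O_P(\theta^2r)\big),$$
and $\theta^2r\to0$. Taking logarithms gives $R_N(a,u)/v(a)=1+O_P(r)$, uniformly. Property \ref{var} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} Andrews, D.W.K. and Sun, Y. (2004). Adaptive local polynomial Whittle estimation of long-range dependence. {\it Econometrica} 72.
\bibitem{BB} Bardet, J.-M. and Bibi, H. (2010). Adaptive semiparametric wavelet estimator and goodness-of-fit test for long memory linear processes. arXiv:1012.0690.
\bibitem{BBJ} Bardet, J.-M., Bibi, H. and Jouini, A. (2008). Adaptive wavelet-based estimator of the memory parameter for stationary Gaussian processes. {\it Bernoulli} 14.
\bibitem{CJ} Cai, T.T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. {\it Ann. Statist.} 38.
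\bibitem{CCNT} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A.B. (2021). Adaptive robust estimation in sparse vector model. {\it Ann. Statist.} 49.
\bibitem{dJ} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probab. Theory Related Fields} 75.
\bibitem{DI} Diebold, F.X. and Inoue, A. (2001). Long memory and regime switching. {\it J. Econometrics} 105.
\bibitem{GRS1} Giraitis, L., Robinson, P.M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. {\it J. Time Ser. Anal.} 18.
\bibitem{GRS2} Giraitis, L., Robinson, P.M. and Samarov, A. (2000). Adaptive semiparametric estimation of the memory parameter. {\it J. Multivariate Anal.} 72.
\bibitem{GN} Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. {\it Math. Methods Statist.} 6.
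\bibitem{HW} Hall, P. and Welsh, A.H. (1985). Adaptive estimates of parameters of regular variation. {\it Ann. Statist.} 13.
\bibitem{HP} Hou, J. and Perron, P. (2014). Modified local Whittle estimator for long memory processes in the presence of low frequency (and other) contaminations. {\it J. Econometrics} 182.
\bibitem{HLS} Hurvich, C., Lang, G. and Soulier, P. (2005). Estimation of long memory in the presence of a smooth nonparametric trend. {\it J. Amer. Statist. Assoc.} 100.
\bibitem{Ia} Iacone, F. (2010). Local Whittle estimation of the memory parameter in presence of deterministic components. {\it J. Time Ser. Anal.} 31.
\bibitem{JT} Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. {\it Ann. Statist.} 42.
\bibitem{KLM} Kouamo, O., L\'evy-Leduc, C. and Moulines, E. (2013). Central limit theorem for the robust log-regression wavelet estimation of the memory parameter in the Gaussian semi-parametric context. {\it Bernoulli} 19.
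\bibitem{Ku} K\"unsch, H. (1986). Discrimination between monotonic trends and long-range dependence. {\it J. Appl. Probab.} 23.
\bibitem{Le} Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35.
\bibitem{MP} McCloskey, A. and Perron, P. (2013). Memory parameter estimation in the presence of level shifts and deterministic trends. {\it Econometric Theory} 29.
\bibitem{RT} Roueff, F. and Taqqu, M.S. (2009). Asymptotic normality of wavelet estimators of the memory parameter for linear processes. {\it J. Time Ser. Anal.} 30.
\bibitem{Vi} Villani, C. (2003). {\it Topics in Optimal Transportation}. American Mathematical Society.
\end{thebibliography}
\end{document}
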